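# A Self-Calibrating Markov Chain Marginal Bootstrap for Smooth Robust Regression in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

The Markov chain marginal bootstrap (MCMB) was designed for problems with many parameters, but its published theory keeps the dimension $p$ fixed. We study it in linear regression when $p/n\to\kappa\in(0,1)$, where the ordinary residual and paired bootstraps fail. We assume a smooth, bounded, increasing score, a well-conditioned normal or iid sub-Gaussian design, and iid errors with a bounded density and a finite mean. Coordinates are updated in random order, with a safeguard against large excursions. If the scores are resampled at the current state of the chain instead of at the fitted value, then the percentile intervals have asymptotically exact coverage for every $\kappa$ below a positive constant, with no correction for dimension. For odd scores, a stabilized version is exact for every $\kappa<1$. Coverage holds on average over the coefficients, and for each coefficient if the covariates are exchangeable. Only one-dimensional equations are solved after the initial fit, and the number of sweeps may diverge at any rate.

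KEY WORDS: Confidence interval; Gibbs sampler; High-dimensional regression; M estimator; Relative entropy; Tempered posterior.

## 1. INTRODUCTION

Resampling is most useful where standard errors are hard to derive, as in robust regression with many covariates. In that setting it meets two obstacles. Refitting the model is expensive, and the refitted estimates may have the wrong distribution. In this article we show that a device invented for the first obstacle can also remove the second.

Consider the model $Y_i=x_i^T\beta+e_i$ $(i=1,\ldots,n)$ with $\beta\in R^p$, and write $r_i(\theta)=Y_i-x_i^T\theta$. An M estimator $\hat\beta$ minimizes $L(\theta)=\sum_i\rho(r_i(\theta))$ for a convex loss $\rho$. With $\psi=\rho'$, it solves

$$S_j(\theta)=\sum_{i=1}^n x_{ij}\psi(r_i(\theta))=0,\qquad j=1,\ldots,p. \tag{1}$$

Parzen, Wei, and Ying (1994) and Hu and Kalbfleisch (2000) replaced the right side of (1) by a resampled quantity. The MCMB of He and Hu (2002) solves the perturbed equations one coordinate at a time, at a cost of order $np$ per sweep. He and Hu proved its validity for fixed $p$ and for chains of restricted length. Kocherginsky, He, and Mu (2005) and Kocherginsky and He (2007) reduced its autocorrelation and widened its scope, again for fixed $p$.

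The usual bootstrap tolerates some growth of $p$ (Mammen 1989), but proportional growth is different. The limiting variance of $\hat\beta$ is then no longer given by the classical formula (El Karoui, Bean, Bickel, Lim, and Yu 2013; Donoho and Montanari 2016; see Han and Shen 2022 for nonnormal designs). El Karoui and Purdom (2018) found that the residual bootstrap undercovers and the paired bootstrap overcovers. They also found that the standard rescalings of the residuals do not repair robust regression, and they proposed corrections tailored to the design. Liang and Ma (2026) resampled from a learned generative model. For normal designs, Bellec, Shen, and Zhang (2022) and Bellec (2022) derived analytic variance corrections, whose direct evaluation takes of order $np^2$ operations.

We make one essential change to MCMB: the scores to be resampled are computed from the *current* residuals. For smooth bounded scores and the random designs of Section 2.2, the percentile intervals from this chain have asymptotically exact coverage, on average over the coefficients, for all sufficiently small fixed $\kappa$ (Theorem 1). The chain uses no degrees-of-freedom adjustment, no matrix inverse, and no estimate of the error distribution. For odd scores, a version with one scalar tuned in a pilot run works for every $\kappa<1$ (Theorem 2).

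The explanation differs from that for fixed $p$, because we do not show that the chain imitates the sampling distribution of $\hat\beta$. He and Hu noted that MCMB resembles a Gibbs sampler. We prove that in high dimensions it approximately samples the density proportional to $\exp(-L/T)$, at a temperature $T$ determined by the chain itself. Credible intervals from such a density generally have the wrong coverage. Theorem 3 gives a necessary and sufficient condition on $T$ for correct coverage, and it is the condition that the chain enforces.

Several ingredients have precedents. For fixed $p$, the scaling of a loss to obtain calibrated posteriors was studied by Chernozhukov and Hong (2003), Lyddon, Holmes, and Walker (2019), and Syring and Martin (2019). Our proof of Theorem 3 uses the cavity method (Talagrand 2011), which Barbier, Chen, Panchenko, and Sáenz (2021) and Sáenz and Sur (2026) applied to mismatched posteriors in proportional dimension. The analysis of the chain uses the entropy inequality of Ascolani, Lavenant, and Zanella (2024). Lin, Smith, and Zhao (2026) used inequalities of that type for inexact Gibbs updates on finite spaces.

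Section 2 presents the two algorithms and their validity. Section 3 treats the calibration of the temperature, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2. METHOD AND THEORY

Two averages play a central role:

$$\sigma^2(\theta)=n^{-1}\sum_i\psi^2(r_i(\theta)),\qquad \gamma(\theta)=n^{-1}\sum_i\psi'(r_i(\theta)).$$

When $\psi$ is bounded, a perturbed version of (1) need not have a root, so some safeguard is required. Fix a large $R$ and let $G(\theta)=g(\|\theta-\hat\beta\|)$, where $g(0)=g'(0)=0$ and $g''(t)=\min\{(t-R)_+,1\}$. This function vanishes within distance $R$ of $\hat\beta$.

### 2.1 The Algorithm

The *refreshed* MCMB proceeds as follows.

1. Set $\theta=\hat\beta$.
2. Draw $j$ uniformly from $\{1,\ldots,p\}$, draw independent symmetric signs $w_1,\ldots,w_n$, and compute
$$S_j^*=\sum_i w_ix_{ij}\psi(r_i(\theta)). \tag{2}$$
3. Holding $S_j^*$ and the other coordinates fixed, replace $\theta_j$ by the unique root of
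$$S_j(\theta)-n\,\partial_jG(\theta)=S_j^*. \tag{3}$$
4. Repeat steps 2 and 3. Record $\theta$ after every $p$ updates (one *sweep*), and stop after $K_n$ sweeps.

Let $\theta^{(t)}$ be the state after $t$ updates, and let $\hat F_j$ be the empirical distribution function of the $K_n$ recorded values of $\theta_j$. The percentile interval for $\beta_j$ is

$$I_j=[\hat F_j^{-1}(\alpha/2),\ \hat F_j^{-1}(1-\alpha/2)].$$

The random signs in (2) are those that He and Hu used for least absolute deviations. The new feature is that $r_i(\theta)$ appears in place of $r_i(\hat\beta)$.

### 2.2 Asymptotic Validity

We call the intervals *asymptotically exact* if the following properties hold for every $\alpha\in(0,1)$. Probabilities refer jointly to the data and the simulation.

(P1) For every nonrandom $J=J_n\subset\{1,\ldots,p\}$ with $\liminf|J|/p>0$,
$$|J|^{-1}\sum_{j\in J}1\{\beta_j\in I_j\}\to1-\alpha\quad\text{in probability.}$$

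(P2) For some constant $C$, all but $o_P(p)$ of the intervals have length at most $Cn^{-1/2}$.

Applying (P1) to the sets of coefficients that are overcovered or undercovered shows that $p^{-1}\sum_j|P(\beta_j\in I_j)-(1-\alpha)|\to0$. Our algorithms are regression equivariant and treat the coordinates symmetrically. Hence, if the covariates are exchangeable, then $P(\beta_j\in I_j)\to1-\alpha$ for every $j$.

We use three conditions.

(C1) $\psi$ is bounded and twice continuously differentiable, $\rho(0)=\psi(0)=0$, $0<\psi'\le C_0$, and $|\psi''|\le C_0\psi'$.

(C2) $p/n\to\kappa\in(0,1)$. Either the $x_i$ are iid $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$, or the $x_{ij}$ are iid from a fixed sub-Gaussian distribution with mean 0 and variance 1.

(C3) The $e_i$ are independent of the design and iid from a fixed bounded density, with $E|e_1|<\infty$.

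Condition (C1) covers $\tanh r$, $\arctan r$, and $r/(1+r^2)^{1/2}$. After a shift of the argument, it also covers the smoothed quantile score $\tau-(1+e^{r/h})^{-1}$ with fixed $h$. The errors need not be symmetric or centered, so they may absorb an intercept. The matrix $\Sigma$ need not be known.

**Theorem 1.** Assume (C1)–(C3), and let $K_n\to\infty$ at any rate.

(a) There is an $R_0$, and for each $R\ge R_0$ a constant $\kappa_0>0$, such that the refreshed MCMB intervals are asymptotically exact whenever $\kappa\le\kappa_0$.

(b) Let $\kappa<1$ be arbitrary. Suppose that for some statistic $T_n$ with values in a fixed interval $[T_-,T_+]\subset(0,\infty)$,
$$\frac1{K_np}\sum_{t<K_np}\Big[\{\sigma^2(\theta^{(t)})-T_n\gamma(\theta^{(t)})\}^2+1\{\|\theta^{(t)}-\hat\beta\|>R\}\Big]\to0 \tag{4}$$
in probability. If $R$ exceeds a constant determined by $T_+$ and the model, then the same conclusion holds.

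Condition (4) says that the ratio $\sigma^2/\gamma$ settles along the run and that the safeguard is rarely active. Both can be monitored.

### 2.3 The Temperature of the Chain

The following informal calculation motivates the rest of the article. For $T>0$, let $\pi_T$ be the distribution with density proportional to $\exp\{-L(\theta)/T\}$. The slope of $S_j$ in $\theta_j$ is close to $-n\gamma$, and (2) has variance close to $n\sigma^2$. Thus (3) moves $\theta_j$ to its conditional mode and adds nearly normal noise of variance $\sigma^2/(n\gamma^2)$. A Gibbs update for $\pi_T$ does the same with variance $T/(n\gamma)$. The two agree when $T=\sigma^2/\gamma$, so a chain in equilibrium should have a temperature that solves

$$b(T)=0,\qquad\text{where}\quad b(T)=E_{\pi_T}\{T\gamma(\theta)-\sigma^2(\theta)\}. \tag{5}$$

Least squares, although outside (C1), shows what (5) accomplishes. There $\gamma=1$ and $\pi_T=N(\hat\beta,T(X^TX)^{-1})$, where $X$ is the design matrix. If RSS is the residual sum of squares, then $E_{\pi_T}\sigma^2=(\mathrm{RSS}+pT)/n$, and the root of (5) is

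$$T=\mathrm{RSS}/(n-p).$$

Resampling the fitted residuals would give $\mathrm{RSS}/n$. Refreshing therefore produces the factor $n/(n-p)$ that He and Hu (2002, remark 2) inserted by hand. For a nonlinear score the appropriate correction depends on the unknown error distribution, and (5) supplies it.

### 2.4 A Stabilized Chain for Every $\kappa<1$

In the refreshed chain the temperature depends on the state, which in turn depends on the temperature. Theorem 1(a) controls this feedback for small $\kappa$. We can remove the feedback by holding the temperature fixed and solving (5) separately. The *stabilized* chain at temperature $T$ replaces (2) by

$$S_j^*\sim N(0,nTh_j(\theta)),\qquad h_j(\theta)=n^{-1}\sum_ix_{ij}^2\psi'(r_i(\theta))+\partial_j^2G(\theta). \tag{6}$$

For a trial value $T$, run this chain from $\hat\beta$ for $M_n$ sweeps, and let $\hat b(T)$ be the value of $T\gamma-\sigma^2$ at its last state. The full procedure is as follows.

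1. Start at $T=1$. Double $T$ while $\hat b(T)<0$, or halve it while $\hat b(T)\ge0$, until the sign changes. Stop after at most $B_n$ trials.
2. Bisect the resulting interval $B_n$ times, keeping $\hat b<0$ at its left end and $\hat b\ge0$ at its right end. Let $\hat T$ be the final midpoint. (If step 1 found no sign change, take $\hat T=1$.)
3. Run the chain at temperature $\hat T$ from $\hat\beta$ for $K_n$ sweeps, and form the intervals $I_j$.

**Theorem 2.** Assume (C1)–(C3) with any $\kappa\in(0,1)$, and let $\psi$ be odd. There is an $R_0$ such that, for every fixed $R\ge R_0$ and any sequences $M_n,B_n,K_n\to\infty$, the stabilized MCMB intervals are asymptotically exact.

*Remark 1.* Each evaluation of (3) takes $O(n)$ operations. Counting $O(n)$ operations per root, as He and Hu did, all $p$ intervals cost $O\{(M_nB_n+K_n)np\}$ after the initial fit. The factor multiplying $np$ may diverge arbitrarily slowly. There is also no upper limit on the length of either chain.

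*Remark 2.* Because (P1) asserts convergence in probability, it holds simultaneously for any fixed finite collection of scores covered by the theorems. One may therefore try several scores or scales and report the family of intervals with the smallest average length.

## 3. CALIBRATION OF THE TEMPERATURE

We now state why (5) is the right equation. Only the covariates of interest need to be random in this result. The other covariates and the errors may be fixed.

**Theorem 3.** Assume (C1), and fix $d\ge1$, $\bar\kappa<1$, and $C_1$. Let $X=(X_0,Z)$, where $X_0$ is nonrandom, has full column rank, and has at most $\bar\kappa n$ columns. Let the $n\times d$ matrix $Z$ have iid entries from a fixed sub-Gaussian distribution with mean 0 and variance 1. Let the error vector $e$ and the temperature $T$ be nonrandom, with $\|e\|_1\le C_1n$ and $1/C_1\le T\le C_1$. Write $s$ for the last $d$ coordinates of $n^{1/2}(\theta-\beta)$.

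Then there are numbers $\delta$ and $Q$, determined by $(X_0,e,T)$, and a random vector $m$ with the following properties. The number $\delta$ is bounded away from 0 and infinity, $Q$ is nonnegative and bounded, and

(a) the total variation distance between the law of $s$ under $\pi_T$ and $N(m,T\delta^{-1}I_d)$ tends to 0 in probability;

(b) the Prokhorov distance between the law of $m$ and $N(0,Q\delta^{-2}I_d)$ tends to 0;

(c) $T\delta-Q-b(T)\to0$ in probability.

The ratio of the sampling variance in (b) to the posterior variance in (a) is

$$\omega^2=\frac{Q}{T\delta}=1-\frac{b(T)}{T\delta}+o_P(1). \tag{7}$$

An equal-tailed credible interval for one of these coefficients therefore has coverage $2\Phi(z_{1-\alpha/2}/\omega)-1+o(1)$. This tends to $1-\alpha$ *if and only if* $b(T)\to0$ in probability.

Part (c) rests on a cancellation. Integrating out the nuisance parameters reduces both the variance of the score and $T$ times its slope. When $\kappa>0$, neither reduction need be negligible, but both equal the average posterior variance of the $\psi(r_i)$. Their difference is therefore unaffected, and it can be read from the residuals of a single draw.

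When the loss is proportional to the negative log density of the errors, the flat-prior posterior gives the exact conditional intervals of Pitman (1939). The refreshed chain recovers its marginals without being told the constant of proportionality.

**Corollary 1.** Assume (C1) and (C2), and let the errors in (C3) have density proportional to $\exp(-\rho/T_0)$. The constants in Theorem 1(a) can be chosen so that, for $\kappa\le\kappa_0$ and any statistics $t_1,\ldots,t_p$, the refreshed chain satisfies
$$p^{-1}\sum_j|\hat F_j(t_j)-\pi_{T_0}(\theta_j\le t_j)|\to0\quad\text{in probability.}$$

## 4. DISCUSSION AND CONCLUSIONS

For fixed $p$, MCMB is an inexpensive substitute for the ordinary bootstrap. Our results show that, suitably modified, it remains valid in a regime where the ordinary bootstrap does not. We close with the limits of what has been proved.

1. The theorems concern percentile intervals, which are centered by the chain. They make no claim for intervals centered at $\hat\beta$ with a standard error taken from the chain.

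2. We have not evaluated $\kappa_0$, and we do not know whether (4) holds for every $\kappa<1$. The full range of $\kappa$ is established only for the stabilized chain with an odd score. The results are asymptotic, and we report no simulations.

3. The proofs use a random order of updates and a random design with mean 0. For a general $\Sigma$, they allow $o(p)$ exceptional coefficients.

4. Least absolute deviation regression is not covered. There $\psi^2=1$ away from the origin, so equation (12) of He and Hu (2002) is in effect already refreshed. We conjecture that it is calibrated for small $\kappa$ if it is started away from $\hat\beta$. The starting point matters, because the $p$ zero residuals at $\hat\beta$ give $S_j$ a jump of order $p$, whereas $S_j^*$ is of order $n^{1/2}$.

## APPENDIX: PROOFS OF MAIN RESULTS

Positive constants $c$ and $C$ may change from line to line. They depend on $\psi$, on the distributions and the constant $C_0$ in (C1)–(C3), and on a bound $\bar\kappa\in(\kappa,1)$. From Lemma A.3 onward they also depend on $R$ and on a range $[T_-,T_+]$ of temperatures. They do not depend on $\kappa$ itself, although the $o(1)$ terms may. In the proof of Theorem 3 they depend on the quantities fixed in that theorem.

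We write KL for relative entropy and $W_2$ for the quadratic Wasserstein distance. We use three known results. In the first two, $\nu$ has density proportional to $e^{-V}$ on $R^q$, with $\nabla^2V$ positive definite.

(F1) $\mathrm{var}_\nu f\le E_\nu\{\nabla f^T(\nabla^2V)^{-1}\nabla f\}$. Also, integrating out variables preserves log-concavity (Brascamp and Lieb 1976).

(F2) If $aI\preceq\nabla^2V\preceq AI$, then $W_2^2(\mu,\nu)\le(2/a)\mathrm{KL}(\mu\|\nu)$ (Otto and Villani 2000), and
$$q^{-1}\sum_j\mathrm{KL}(\mu_{-j}\|\nu_{-j})\le\{1-a/(Aq)\}\,\mathrm{KL}(\mu\|\nu),$$
where the subscript $-j$ denotes the marginal without coordinate $j$ (Ascolani et al. 2024; see also Power 2026, thm. 2).

(F3) Let an $N\times q$ matrix, $N\ge q$, have iid sub-Gaussian entries with mean 0 and variance 1. Its smallest singular value is at most $a\{N^{1/2}-(q-1)^{1/2}\}$ with probability at most $(Ca)^{N-q+1}+e^{-cN}$ (Rudelson and Vershynin 2009).

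**Lemma A.1.** Under (C1)–(C3), there is an $\epsilon_0>0$ such that the following hold with probability tending to 1.

(a) $\|X\|\le Cn^{1/2}$, $\max|x_{ij}|\le\log n$, $\max_j\sum_ix_{ij}^4\le Cn$, $\min_i\|x_i\|^2\ge p/2$, and $\|e\|_1\le Cn$. The matrix $\Xi=(x_{ij}^2-1)$ has $\|\Xi\|\le n^{4/5}$.

(b) $\sum_{i\in I}x_ix_i^T\succeq cnI_p$ for every set $I$ with $|I|\ge(1-\epsilon_0)n$.

(c) $\inf_\theta\sigma^2(\theta)\ge c$.

*Proof.* The bounds in the first sentence of (a) are standard (Vershynin 2018). The rows of $\Xi$ are independent and centered, and their covariance matrix has bounded norm. Thus $E\|\Xi\|^4\le E\,\mathrm{tr}\{(\Xi^T\Xi)^2\}\le C(n^2p+np^2)$, which completes (a).

Part (b) follows from (F3) and a union bound over at most $\exp\{n\epsilon_0\log(e/\epsilon_0)\}$ sets, with $\epsilon_0$ small. It implies that

$$\#\{i:|x_i^Tv|\ge c\|v\|\}\ge\epsilon_0n\quad\text{for all }v. \tag{A.1}$$

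For (c), let $N(\theta)^2=\sum_i\min\{r_i(\theta)^2,1\}$, so that $n\sigma^2\ge cN^2$. By (A.1) and $\|e\|_1\le Cn$, we have $N^2\ge\epsilon_0n/2$ outside a ball about $\beta$ of constant radius. By (a), $N$ is $An^{1/2}$-Lipschitz for a constant $A$. Take an $a$-net of the ball with at most $(C/a)^p$ points. The error density is bounded, so $E[\exp\{-\min(r_i^2,1)/a^2\}\mid X]\le Ca$. At each point of the net, therefore,
$$P(N\le2Aan^{1/2}\mid X)\le e^{4A^2n}(Ca)^n.$$
Because $p\le\bar\kappa n$, the union bound tends to 0 for a small constant $a$. Then $N\ge Aan^{1/2}$ throughout the ball. ∎

Let $\mathcal E_n$ be the event in Lemma A.1. We next record some moment bounds. For any design of full column rank, put $\bar L=L-\min L$. Convexity gives $\bar L(\hat\beta+2v)\ge2\bar L(\hat\beta+v)$, and a change of variables yields $E_{\pi_T}\exp\{\bar L/(2T)\}\le2^p$. Because $c|r|-C\le\rho(r)\le C|r|$, it follows that

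$$E_{\pi_T}\|r\|_1\le C(n+Tp)\qquad\text{whenever }\|e\|_1\le Cn. \tag{A.2}$$

On $\mathcal E_n$, (A.1) gives $\|\theta-\beta\|\le C\{1+\bar L(\theta)/n\}$ for all $\theta$. Hence

$$E_{\pi_T}\|\theta-\beta\|^2\le C(1+T)^2,\qquad\pi_T\{\|\theta-\hat\beta\|>C(1+T)\}\le(2/e)^n. \tag{A.3}$$

### Proof of Theorem 3

Let $E_0$ denote expectation when $r=e-X_0v$ and $v$ has density proportional to $\exp\{-\sum_i\rho(r_i)/T\}$. Write $\boldsymbol\psi=(\psi(r_i))_i$, $\bar{\boldsymbol\psi}=E_0\boldsymbol\psi$, $\Psi=\mathrm{cov}_0\,\boldsymbol\psi$, and $\Omega=\mathrm{diag}(\psi'(r_i))$. Define

$$\delta=\frac{E_0\,\mathrm{tr}\,\Omega-T^{-1}\mathrm{tr}\,\Psi}{n},\qquad Q=\frac{\|\bar{\boldsymbol\psi}\|^2}{n},\qquad m=\frac{Z^T\bar{\boldsymbol\psi}}{\delta n^{1/2}}.$$

Then we have the exact identity

$$T\delta-Q=E_0(T\gamma-\sigma^2). \tag{A.4}$$

*Step 1: Concentration.* Let $\Pi$ be the orthogonal projection onto the column space of $\Omega^{1/2}X_0$. By (F1),

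$$\Psi\preceq TE_0(\Omega^{1/2}\Pi\Omega^{1/2})\preceq TE_0\Omega,\qquad\mathrm{var}_0\sum_if_i(r_i)\le TE_0\sum_i\frac{f_i'(r_i)^2}{\psi'(r_i)}. \tag{A.5}$$

By (C1), both $\mathrm{tr}\,\Omega$ and $\|\boldsymbol\psi-\bar{\boldsymbol\psi}\|^2$ have variance at most $Cn$. For two independent copies, the inner product $(\boldsymbol\psi^1-\bar{\boldsymbol\psi})^T(\boldsymbol\psi^2-\bar{\boldsymbol\psi})$ has second moment $\mathrm{tr}(\Psi^2)\le Cn$. Moreover, for any $A$,
$$n\delta\ge E_0\sum_i\psi'(r_i)(1-\Pi_{ii})\ge\min_{|x|\le A}\psi'(x)\,\{n-\bar\kappa n-E_0\|r\|_1/A\}.$$
By (A.2), a large $A$ gives $\delta\ge c$. The upper bounds on $\delta$ and $Q$ are immediate. The entries of $\bar{\boldsymbol\psi}$ are bounded and nonrandom, so (b) follows from Lindeberg's theorem.

*Step 2: The marginal density.* Put $a_i=z_i^Ts/n^{1/2}$ and
$$\mathcal K(r,s)=\exp\Big[-T^{-1}\sum_i\{\rho(r_i-a_i)-\rho(r_i)+a_i\bar\psi_i\}\Big],\qquad\Lambda(s)=E_0\mathcal K(r,s).$$
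The density of $s$ under $\pi_T$ is proportional to $\Lambda(s)\exp(\delta s^Tm/T)$. The $i$th term in braces is at most $C|a_i|$ in absolute value, and it equals
$$-a_i\{\psi(r_i)-\bar\psi_i\}+a_i^2\psi'(r_i)/2+O(|a_i|^3).$$
The rows of $Z$ are independent and sub-Gaussian. Expanding the expectation of each factor gives, for $k=1,2$,

$$E_Z\prod_{l=1}^k\mathcal K(r^l,s)=\exp\Big[\frac{\|s\|^2}{2n}\Big\{\frac{\|\sum_l(\boldsymbol\psi^l-\bar{\boldsymbol\psi})\|^2}{T^2}-\frac{\sum_l\mathrm{tr}\,\Omega^l}{T}\Big\}+O(n^{-1/2})\Big], \tag{A.6}$$

uniformly in the $r^l$ and in bounded $s$. The exponent is bounded. When the $r^l$ are independent copies of $r$, Step 1 shows that it differs from $-k\delta\|s\|^2/(2T)$ by $o_P(1)$. The cases $k=1$ and $k=2$ together give
$$E_Z[\Lambda(s)-\exp\{-\delta\|s\|^2/(2T)\}]^2\to0.$$

*Step 3: Proof of (a).* Pass to a subsequence on which $\delta/T$ converges. The function $\log\Lambda$ is concave by (F1), so its convergence in probability is uniform on compact sets (Pollard 1991). Because $\Lambda(0)=1$, concavity then gives $\log\Lambda(s)\le-cA\|s\|$ for all $\|s\|\ge A$, with probability tending to 1, for each fixed $A$. As $m=O_P(1)$, the tails are negligible, and (a) follows.

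*Step 4: Proof of (c).* Regard $q=T\gamma-\sigma^2$ as a bounded function of the residual vector. Under $\pi_T$ that vector is $r-Zs/n^{1/2}$. The pair $(r,s)$ has density proportional to $\mathcal K(r,s)\exp(\delta s^Tm/T)$ relative to the product of the law of $r$ under $E_0$ and Lebesgue measure. By Step 3, the normalizing constant is bounded away from 0 in probability, and it suffices to consider $\|s\|\le A$.

On that set, $q(r-Zs/n^{1/2})-q(r)=O_P(n^{-1/2})$ uniformly, and $\exp(\delta s^Tm/T)=O_P(1)$. By (A.6) and (A.5),
$$E_Z\int_{\|s\|\le A}E_0\{|q(r)-E_0q|\,\mathcal K(r,s)\}\,ds=O(n^{-1/2}).$$
Thus $b(T)-E_0q\to0$ in probability, and (A.4) gives (c). ∎

Theorem 3 holds for arbitrary sequences $(X_0,e)$, so it is uniform over those satisfying its hypotheses. Under (C2), a set $\mathcal A$ of one or two columns can be written as $X_{\mathcal A}=X_{-\mathcal A}B+Z\Gamma$, where $Z$ is as in Theorem 3 and independent of $(X_{-\mathcal A},e)$. Here $(\Gamma^T\Gamma)^{-1}=(\Sigma^{-1})_{\mathcal{AA}}$, with $\Sigma=I$ for iid entries. A linear change of parameters leaves the residuals unchanged. We may therefore apply the theorem conditionally on $(X_{-\mathcal A},e)$, uniformly in $\mathcal A$, with $s=n^{1/2}\Gamma(\theta-\beta)_{\mathcal A}$.

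The next lemma shows that (5) has a root in a bounded range.

**Lemma A.2.** (a) On $\mathcal E_n$, $b(T)\le CT-c$.

(b) There are constants $T_1$ and $\kappa_1>0$ such that, if $\kappa\le\kappa_1$, then $b(T_1)>0$ on $\mathcal E_n$ for large $n$.

(c) If $\psi$ is odd, then for each $\kappa\in(0,1)$ there are $T_2$ and $c_0>0$ such that $P\{b(T)\ge c_0\}\to1$ for every fixed $T\ge T_2$.

*Proof.* Part (a) follows from Lemma A.1(c). For (b), if $Tp\le n$, then (A.2) and Markov's inequality give $E_{\pi_T}\gamma\ge c_1>0$, with $c_1$ free of $T$. Take $T_1=2\sup\psi^2/c_1$ and $\kappa_1<\min(1/2,1/T_1)$.

For (c), let $T\ge1$, let $X_0$ be $X$ without column $j$, and let $\delta_j,Q_j$ be the corresponding quantities in Theorem 3. As a function of an arbitrary vector $e$, define
$$F(e)=-T\log\int\exp\Big\{-T^{-1}\sum_i\rho(e_i-x_{0i}^Tv)\Big\}dv.$$
Then $\nabla F=\bar{\boldsymbol\psi}$ and $\nabla^2F=E_0\Omega-\Psi/T$, so $0\preceq\nabla^2F\preceq E_0\Omega$ by (A.5). Because $\rho$ is even, $F$ is even and is minimized at 0.

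On $\mathcal E_n$, the Cramér–Rao inequality gives $\mathrm{cov}_0(v)\succeq T\{X_0^T(E_0\Omega)X_0\}^{-1}\succeq(cT/n)I$. Hence $\mathrm{var}_0(r_i)\ge c\kappa T$ for every $i$ and every argument of $F$. A log-concave density on the line is bounded by a constant divided by its standard deviation. Since $\int\psi'<\infty$, we get $E_0\psi'(r_i)\le\ell:=C(\kappa T)^{-1/2}$. Thus $\nabla F$ is $\ell$-Lipschitz, and
$$nQ_j=\|\nabla F(e)\|^2\le2\ell\{F(e)-F(0)\}\le2\ell\sup|\psi|\,\|e\|_1\le Cn(\kappa T)^{-1/2}.$$

By (A.3), there is an $A$, depending on $\kappa$ but not on $T$, such that on $\mathcal E_n$

$$p^{-1}\sum_j\pi_T(n^{1/2}|\theta_j-\beta_j|\le AT)\ge1/2. \tag{A.7}$$

Put $c_0=(8A)^{-2}$, and choose $T_2$ so that $Q_j\le c_0$ for $T\ge T_2$. On the event $b(T)<c_0$, Theorem 3(c) gives $T\delta_j\le2c_0+o_P(1)$. The variance in Theorem 3(a) then exceeds $T^2/(3c_0)$, except with vanishing probability. Because $|\Gamma|\le1$, the left side of (A.7) is at most $2Ac_0^{1/2}+o_P(1)=1/4+o_P(1)$ on this event. Its probability must therefore tend to 0. ∎

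From now on, fix $0<T_-<T_+$ and $R\ge R_0=C(1+T_+)+1$, with $C$ as in (A.3). Put
$$u=n^{1/2}(\theta-\beta),\qquad U(u)=L(\theta)+nG(\theta).$$
Let $\hat u$ correspond to $\hat\beta$, so that it minimizes $U$. Let $\nu_T$ have density proportional to $e^{-U/T}$. We regard functions of $\theta$ as functions of $u$. In particular, $h_j=\partial_j^2U$.

**Lemma A.3.** On $\mathcal E_n$, uniformly for $T,T'\in[T_-,T_+]$, the following hold.

(a) $cI\preceq\nabla^2U\preceq CI$, and $|h_j(u)-h_j(v)|\le Cn^{-1/2}\|u-v\|$ for all $u,v$.

(b) The total variation distance between $\nu_T$ and the law of $u$ under $\pi_T$ is $o(1)$. Under $\nu_T$, each $u_j$ has density and variance at most $C$.

(c) For every distribution $\mu$ of $u$,
$$E_\mu\{T\gamma-\sigma^2-b(T)\}^2+\mu(\|\theta-\hat\beta\|>R)\le CW_2^2(\mu,\nu_T)/n+o(1).$$

(d) $W_2(\nu_T,\nu_{T'})\le Cp^{1/2}|T-T'|$ and $|b(T)-b(T')|\le C|T-T'|+o(1)$.

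*Proof.* If $\|\theta-\hat\beta\|\le R+1$, then $\|r\|_1\le Cn$. All but $\epsilon_0n$ of the residuals are then bounded by a constant, and Lemma A.1(b) gives the lower bound in (a). Outside this ball, $\nabla^2G\succeq I/(2R+2)$. The other bounds in (a) follow from Lemma A.1(a), the Cauchy–Schwarz inequality, and the fact that $\nabla^2G$ is bounded and Lipschitz.

By (A.3), both $\pi_T$ and $\nu_T$ give mass $1-o(1)$ to the set $\|\theta-\hat\beta\|\le R-1$, on which their densities are proportional. By (a), the conditional density of $u_j$ given the other coordinates is at most $C$. Its variance is bounded by (F1). This proves (b).

The function $T\gamma-\sigma^2$ is bounded and $Cn^{-1/2}$-Lipschitz in $u$. Under $\nu_T$ it has mean $b(T)+o(1)$ and, by (F1), variance at most $C/n$. An optimal coupling of $\mu$ and $\nu_T$, with Markov's inequality for the second term, gives (c).

For (d), (F1) and integration by parts give $\mathrm{var}_{\nu_T}U\le CE_{\nu_T}\|\nabla U\|^2\le Cp$. The derivative of $E_{\nu_T}U$ in $1/T$ is $-\mathrm{var}_{\nu_T}U$. Therefore
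$$\mathrm{KL}(\nu_T\|\nu_{T'})+\mathrm{KL}(\nu_{T'}\|\nu_T)=(1/T'-1/T)(E_{\nu_T}U-E_{\nu_{T'}}U)\le Cp(T-T')^2.$$
Now use (F2), and then the Lipschitz property of $T\gamma-\sigma^2$. ∎

Let $P_j(T)=\pi_T(\theta_j\le\beta_j)$. The following lemma allows the temperature to depend on the data in any way.

**Lemma A.4.** Let $\hat T\in[T_-,T_+]$ be random, with $b(\hat T)\to0$ in probability, and let $J$ be as in (P1). Then the empirical distribution of $\{P_j(\hat T):j\in J\}$ converges weakly in probability to the uniform distribution.

*Proof.* Let $\phi$ be Lipschitz on $[0,1]$ with integral 0, and put $A(T)=|J|^{-1}\sum_{j\in J}\phi(P_j(T))$. We must show that $A(\hat T)\to0$ in probability. Constants in this proof may depend on $\phi$ and $\liminf|J|/p$. Fix $\epsilon>0$, and let $\chi:R\to[0,1]$ be continuous, equal to 1 on $[-\epsilon,\epsilon]$, and equal to 0 outside $[-2\epsilon,2\epsilon]$.

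For fixed $T$ and $j\ne k$, apply Theorem 3 with $\mathcal A=\{j,k\}$. We may replace $\chi(b(T))$ by $\chi(T\delta-Q)$, which is a function of $(X_{-\mathcal A},e)$. Given those variables, $(P_j(T),P_k(T))$ is asymptotically distributed as $(\Phi(\omega N_1),\Phi(\omega N_2))$. Here $N_1,N_2$ are standard normal, and their correlation $\varrho_{jk}$ is the corresponding entry of $\Sigma^{-1}$ rescaled to unit diagonal. If $\chi(T\delta-Q)\ne0$, then $|\omega-1|\le C\epsilon$, so $|E\phi(\Phi(\omega N_1))|\le C\epsilon$. Thus, uniformly in $j\ne k$,
$$|E\{\chi(b(T))\phi(P_j(T))\phi(P_k(T))\}|\le C\epsilon^2+C|\varrho_{jk}|+o(1).$$
Because $\sum_{j,k}\varrho_{jk}^2\le Cp$, we obtain $E\{\chi(b(T))A(T)^2\}\le C\epsilon^2+o(1)$.

Take a grid of mesh $c\epsilon$ in $[T_-,T_+]$, and let $T^\circ$ be the grid point nearest to $\hat T$. By Lemma A.3(d), $|b(T^\circ)|\le\epsilon$ with probability tending to 1. Summing over the $O(1/\epsilon)$ grid points gives
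$$\limsup P\{|A(T^\circ)|>\epsilon^{1/4}\}\le C\epsilon^{1/2}.$$
Finally, let $(u,u')$ be an optimal coupling of $\nu_{\hat T}$ and $\nu_{T^\circ}$. By Lemma A.3(b),
$$|P_j(\hat T)-P_j(T^\circ)|\le C\epsilon^{1/2}+\epsilon^{-1/2}E|u_j-u_j'|+o(1).$$
Lemma A.3(d) then gives $|A(\hat T)-A(T^\circ)|\le C\epsilon^{1/2}+o(1)$. Let $\epsilon\to0$. ∎

We turn to the chains. In the next two lemmas we condition on data in $\mathcal E_n$ and fix $T\in[T_-,T_+]$. All bounds are uniform in these choices, and $E_*$ denotes expectation over the simulation.

Equation (3) reads $\partial_jU=\zeta$, where $\zeta=-n^{-1/2}S_j^*$. Let $s_j^2(u)$ be the variance of $\zeta$ at the state $u$, and define
$$D(u)=p^{-1}\sum_j\{s_j^2(u)-Th_j(u)\}^2.$$
For the stabilized chain at temperature $T$, $D=0$. For the refreshed chain, the bound on $\|\Xi\|$ shows that $s_j^2-\sigma^2$ and $h_j-\partial_j^2G-\gamma$ both have mean square $o(1)$ over $j$, uniformly in $u$. Hence

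$$D(u)\le C(T\gamma-\sigma^2)^2+C\,1\{\|\theta-\hat\beta\|>R\}+o(1). \tag{A.8}$$

For both chains, $s_j^2\le C$ for all $j$. By Lemmas A.1(c) and A.3(a), $s_j^2\ge c$ for all but $o(p)$ indices, uniformly in $u$. The variable $\zeta$ is either normal or a sum of independent signs with coefficients $O(n^{-1/2}\log n)$. It is therefore uniformly asymptotically normal, with $E_*\zeta^4\le C$.

The law of the refreshed chain is discrete, so its relative entropy with respect to $\nu_T$ is infinite. We smooth this law for the purposes of the proof only.

**Lemma A.5.** Start either chain at any point $u^{(0)}$. For a small fixed $\eta>0$, let $\mu_t$ be the law of $u^{(t)}$ convolved with $N(0,\eta^2I_p)$. Put $H_t=\mathrm{KL}(\mu_t\|\nu_T)$, and let $d_t$ be the $W_2$ distance between the law of $u^{(t)}$ and $\nu_T$. Then

$$d_t^2\le C(H_t+\eta^2p),\qquad H_0\le Cp\log(1/\eta)+C\|u^{(0)}-\hat u\|^2, \tag{A.9}$$

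and

$$H_{t+1}\le(1-c/p)H_t+CE_*D(u^{(t)})+C\eta^2+o(1). \tag{A.10}$$

The constants do not depend on $\eta$, and the $o(1)$ term is uniform in $t$ and $u^{(0)}$.

*Proof.* The first bound in (A.9) follows from (F2). The second follows from the quadratic bounds on $U$ in Lemma A.3(a).

Write $u=u^{(t)}$ and $\tilde u=u+\eta N$, with $N$ an independent standard normal vector. Let $\mathcal P_{j,u}$ be the law of the updated $j$th coordinate at the state $u$, convolved with $N(0,\eta^2)$. An update of coordinate $j$ does not change the law of $\tilde u_{-j}$. The chain rule and convexity of relative entropy, followed by (F2), give

$$H_{t+1}\le(1-c/p)H_t+p^{-1}\sum_jE_*\,\mathrm{KL}\{\mathcal P_{j,u}\|\nu_T(\cdot\mid\tilde u_{-j})\}. \tag{A.11}$$

*One update.* Fix $u$, $\tilde u$, and $j$. Let $m_j$ and $\tilde m_j$ minimize $U(u_{-j},\cdot)$ and $U(\tilde u_{-j},\cdot)$. Let $k_j$ and $\tilde k_j$ be the second derivatives at these minima, and put $\Delta_j=m_j-\tilde m_j$.

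By Lemma A.3(a), the root $x$ of $\partial_jU(u_{-j},x)=\zeta$ satisfies
$$|x-m_j|\le C|\zeta|,\qquad|x-m_j-\zeta/k_j|\le Cn^{-1/2}\zeta^2.$$
Write a draw from $\mathcal P_{j,u}$ as $m_j+y$, and put $v_j=s_j^2/k_j^2+\eta^2$. Then $Ey=o(1)$, $Ey^2=v_j+o(1)$, and $E|y|^3\le C$.

The differential entropy of $y$ is at least $\frac12\log(2\pi ev_j)-o(1)$, uniformly. To see this, take any subsequence along which $v_j$ converges. The densities of $y$ are bounded by $B=(2\pi\eta^2)^{-1/2}$ and converge pointwise to the limiting normal density. Fatou's lemma applied to $f\log(B/f)$ gives the claim.

Next, Lemma A.3(a) gives
$$U(\tilde u_{-j},\tilde m_j+z)-U(\tilde u_{-j},\tilde m_j)=\tilde k_jz^2/2+O\{\min(z^2,n^{-1/2}|z|^3)\},$$
and the left side is at least $cz^2$. The corresponding normalizing constant at temperature $T$ is therefore $(2\pi T/\tilde k_j)^{1/2}+o(1)$. At $z=y+\Delta_j$, the remainder is at most $C(n^{-1/2}|y|^3+\Delta_j^2)$. Combining these facts,

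$$\mathrm{KL}\{\mathcal P_{j,u}\|\nu_T(\cdot\mid\tilde u_{-j})\}\le\tfrac12(\lambda_j-1-\log\lambda_j)+C\Delta_j^2+o(1),\qquad\lambda_j=v_j\tilde k_j/T. \tag{A.12}$$

We always have $c\eta^2\le\lambda_j\le C$. Thus the $o(p)$ indices with $s_j^2<c$ contribute $o(1)$ to the average of the first term. For the other indices $\lambda_j\ge c$, and that term is at most
$$C(\lambda_j-1)^2\le C\{(s_j^2-Th_j)^2+(k_j-h_j)^2+(\tilde k_j-h_j)^2+\eta^4\},$$
where $h_j=h_j(u)$. By Lemma A.3(a), $|m_j-u_j|\le C|\partial_jU(u)|$, and so
$$|k_j-h_j|+|\tilde k_j-h_j|\le Cn^{-1/2}\{|\partial_jU(u)|+\|\tilde u-u\|+|\Delta_j|\}.$$

*The shift of the modes.* We have $|\Delta_j|\le C|\partial_jU(\tilde u_{-j},m_j)|$. Because $\partial_jU(u_{-j},m_j)=0$,
$$\begin{aligned}\partial_jU(\tilde u_{-j},m_j)={}&\{\partial_jU(\tilde u)-\partial_jU(u)\}+\{\partial_jU(\tilde u_{-j},u_j)-\partial_jU(\tilde u)\}\\&+\int_{u_j}^{m_j}\{h_j(\tilde u_{-j},x)-h_j(u_{-j},x)\}\,dx.\end{aligned}$$
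The squares of the first two terms sum over $j$ to at most $C\|\tilde u-u\|^2$. The integral is at most $Cn^{-1/2}|\partial_jU(u)|\,\|\tilde u-u\|$ in absolute value. Therefore
$$\sum_j\Delta_j^2\le C\|\tilde u-u\|^2\{1+\|\nabla U(u)\|^2/n\}.$$

*Conclusion.* Averaging (A.12) over $j$ and $N$ gives the bound
$$CD(u)+\{C\eta^2+o(1)\}\{1+\|\nabla U(u)\|^2/n\}.$$
Since $\nabla U$ is Lipschitz and $E_{\nu_T}\|\nabla U\|^2\le Cp$, (A.9) gives $E_*\|\nabla U(u^{(t)})\|^2\le C(p+H_t)$. As $1/n\le1/p$, the resulting multiple of $H_t$ is absorbed by the contraction in (A.11) when $\eta$ is small and $n$ is large. This proves (A.10). ∎

Iterating (A.10) yields

$$\frac{d_t^2}{p}\le Ce^{-ct/p}\Big\{\log\frac1\eta+\frac{\|u^{(0)}-\hat u\|^2}{p}\Big\}+\frac Cp\sum_{l<t}e^{-c(t-l)/p}E_*D(u^{(l)})+C\eta^2+o(1). \tag{A.13}$$

**Lemma A.6.** Start either chain at $\hat u$, let $K_n\to\infty$, and suppose that
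$$\bar D=(K_np)^{-1}\sum_{t<K_np}E_*D(u^{(t)})\to0.$$
Then the average of $d_t^2/p$ over $t<K_np$ tends to 0. Moreover, uniformly in $t_1,\ldots,t_p$,
$$p^{-1}\sum_jE_*|\hat F_j(t_j)-\pi_T(\theta_j\le t_j)|\to0,$$
and the same holds for the left limits $\hat F_j(t_j-)$.

*Proof.* For the first claim, average (A.13) over $t$, let $n\to\infty$, and then let $\eta\to0$. Because $D\le C$, (A.13) also gives $\sup_tE_*\|u^{(t)}-\hat u\|^2\le Cp$.

Let $\phi_j:R\to[0,1]$ be $\epsilon^{-1}$-Lipschitz. Let $V_k$ be the vector with entries $\phi_j(u_j^{(kp)})-E_{\nu_T}\phi_j(u_j)$. Fix an integer $M$. For $k>M$, let $\bar V_k$ be the conditional mean of $V_k$ given the first $k-M$ sweeps. Then $\epsilon\|\bar V_k\|$ is at most the $W_2$ distance between $\nu_T$ and the conditional law of $u^{(kp)}$. We bound this distance by (A.13), with the chain restarted at time $(k-M)p$.

The vectors $V_k-\bar V_k$ have squared norm at most $4p$. They are orthogonal in mean square when their indices differ by at least $M$. Consequently,
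$$p^{-1}E_*\Big\|K_n^{-1}\sum_kV_k\Big\|^2\le\frac{CM}{K_n}+\frac C{\epsilon^2}\Big\{e^{-cM}\log\frac1\eta+\bar D+\eta^2+o(1)\Big\}.$$
Letting $n\to\infty$, then $M\to\infty$, and then $\eta\to0$ shows that the left side tends to 0. The indicator of a half-line lies between two such functions $\phi_j$, whose means under $\nu_T$ differ by at most $C\epsilon$ by Lemma A.3(b). Letting $\epsilon\to0$ completes the proof. ∎

These bounds are uniform and increasing in $\bar D$. If $\bar D\to0$ only in probability with respect to the data, then the conclusions hold in probability.

### Proof of Theorem 1

We begin with (b), taking $T=T_n$. The summands in (4) are bounded, so (4) and (A.8) imply that $\bar D\to0$ in probability. By Lemma A.3(c), for every $t$,
$$b(T_n)^2\le2E_*\{T_n\gamma(\theta^{(t)})-\sigma^2(\theta^{(t)})\}^2+Cd_t^2/n+o(1).$$
Averaging over $t$ and using Lemma A.6, we find that $b(T_n)\to0$ in probability. Lemma A.4 now shows that the empirical distribution of the $P_j(T_n)$, $j\in J$, is asymptotically uniform.

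By Lemma A.6, both $\hat F_j(\beta_j)$ and $\hat F_j(\beta_j-)$ differ from $P_j(T_n)$ by $o_P(1)$ on average over $j$. The interval $I_j$ covers $\beta_j$ exactly when $\hat F_j(\beta_j)\ge\alpha/2$ and $\hat F_j(\beta_j-)<1-\alpha/2$. This proves (P1).

For (P2), apply Lemma A.6 at the points $E_{\nu_T}\theta_j\pm An^{-1/2}$. By Lemma A.3(b) and Chebyshev's inequality, a large constant $A$ makes both tail probabilities smaller than $\alpha/4$.

For (a), take $\bar\kappa=1/2$ and $\kappa\le\kappa_1$. By Lemma A.2(a) and (b), the continuous function $b$ has, on $\mathcal E_n$, a root in an interval $[T_-,T_+]$ that does not depend on $\kappa$. Let $T_n$ be the smallest such root. We use only the fact that $b(T_n)\to0$. By (A.8), Lemma A.3(c), and (A.9),
$$E_*D(u^{(t)})\le CH_t/n+C\eta^2+Cb(T_n)^2+o(1).$$
Substitution in (A.10) gives
$$H_{t+1}\le\Big(1-\frac cp+\frac Cn\Big)H_t+C\eta^2+Cb(T_n)^2+o(1).$$
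The constants do not depend on $\kappa$. Choose $\kappa_0\le\kappa_1$ with $C\kappa_0<c/2$. For $\kappa\le\kappa_0$ and large $n$, the coefficient of $H_t$ is at most $1-c/(2p)$. Therefore
$$\frac1{K_np}\sum_{t<K_np}\frac{d_t^2}{p}\le\frac{C\log(1/\eta)}{K_n}+C\eta^2+Cb(T_n)^2+o(1).$$
Since $\eta$ is arbitrary, the left side tends to 0. Lemma A.3(c) now gives (4), and part (b) applies. ∎

### Proof of Theorem 2

By Lemma A.2(a) and (c), there is an integer $k$ such that, with probability tending to 1, $b(2^{-k})$ is negative and $b(2^k)$ is positive, both bounded away from 0. Take $[T_-,T_+]=[2^{-k},2^k]$, which determines $R_0$.

For the stabilized chain, $D=0$. Thus (A.13) with $t=M_np$ and Lemma A.3(c) give
$$\sup_{T_-\le T\le T_+}E_*\{\hat b(T)-b(T)\}^2\to0\quad\text{on }\mathcal E_n.$$
Each trial uses new random numbers, so this bound also applies to a trial value chosen from earlier results. With probability tending to 1, step 1 therefore ends with an interval inside $[T_-,T_+]$.

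Fix $B$. After $B$ bisections the interval $[T_a,T_b]$ contains $\hat T$ and has length at most $2^{k-B}$. It satisfies $b(T_a)\le o_P(1)$ and $b(T_b)\ge-o_P(1)$. By Lemma A.3(d), $|b(\hat T)|\le C2^{-B}+o_P(1)$. As $B$ is arbitrary, $b(\hat T)\to0$ in probability.

Lemma A.4 thus applies to $\hat T$. Lemma A.6 applies to the final run, conditionally on the data and the pilot runs, with $\bar D=0$. Properties (P1) and (P2) follow as in the proof of Theorem 1(b). ∎

### Proof of Corollary 1

Condition on $X$ and on the residual vector $Y-X\hat\beta$. The conditional density of $\hat\beta-\beta$ is then the density of $\hat\beta-\theta$ under $\pi_{T_0}$. Hence $P_1(T_0)$ is exactly uniform for every design of full rank.

By Theorem 3, its law is also within $o(1)$ of the law of $\Phi(\omega N)$, where $N$ is standard normal and independent of the bounded variable $\omega$. Thus $E\exp(-t^2\omega^2/2)\to\exp(-t^2/2)$ for every $t$, and $\omega\to1$ in probability. By (7), $b(T_0)\to0$ in probability.

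Enlarge $[T_-,T_+]$ to contain $T_0$, and repeat the proof of Theorem 1(a) with $T_n=T_0$. Lemma A.6 gives the conclusion. ∎
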